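# On the Cost of Negative Evidence in Conjunctive Credal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cozman and Mauá proved that, under strong independence, inference is polynomial in Boolean credal networks specified by conjunction and atomic negation, provided that all assignments are positive. We study what remains of this result when $k$ assignments are negative. With sharp probabilities they cost a factor of $2^k$. With intervals and atomic negation, we show that inference is polynomial for $k\le 1$ and NP-complete for $k=2$. Without negation, a factor of $2^{O(2^k)}$ suffices, and doubly exponential dependence on $k$ is necessary unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$. This holds even for telling an upper probability near one from an upper probability near zero. For that task, with assessments of at most $k^3$ bits, the optimal rate in the second exponent is exactly the optimal exponent of 3SAT. We also give an unconditional doubly exponential bound on extreme points, and a fixed relational network where, with logarithmically many observed findings, coupled inference is polynomial and decoupled inference is NP-hard to approximate.

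**Keywords.** Credal networks, Negative evidence, Parameterized complexity, Approximate inference.

## 1 Introduction

Few classes of credal networks are known to admit polynomial inference. Cozman and Mauá [5] found one by restricting the specification language: roots carry probability intervals, other nodes are conjunctions, and only roots may be negated. Their Theorem 1 shows that inference is polynomial when query and evidence only set variables to true, as it is for Bayesian networks in the same language.

If any number of variables may be set to false, inference is PP-hard already with sharp probabilities and no negation [6]. Bayesian networks nevertheless tolerate a few such negative assignments. Inclusion–exclusion handles $k$ of them at a cost of $2^k$; this is Heckerman's Quickscore algorithm [12], whose positive findings correspond to our negative assignments. One might hope for a similar extension of the credal result.

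We show that credal networks behave very differently. The table gives the number of negative assignments that polynomial time can handle on inputs of length $L$. Logarithms are in base two.

| Networks | Polynomial for | Not polynomial for | Assuming |
|---|---|---|---|
| Sharp [6, 12] | $k=O(\log L)$ | unrestricted $k$ | $\mathsf P\ne\mathsf{PP}$ |
| Credal, no negation | $k\le\log\log L+O(1)$ | $k\le C\log\log L$, for some constant $C$ | $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$ |
| Credal, atomic negation | $k\le1$ | $k=2$ | $\mathsf P\ne\mathsf{NP}$ |

Our main result, Theorem 5, is behind the second row. It encodes a 3CNF formula with $m$ clauses using only $\log m+O(\sqrt{\log m})$ negative assignments, so that an upper probability is near one if the formula is satisfiable and near zero otherwise. Theorem 6 gives a matching converse for assessments of bounded precision.

Earlier hardness results for credal networks restrict the graph or the cardinality of variables [8, 14], and there is an approximation scheme when treewidth and cardinality are both bounded [15]. We know of no earlier credal lower bound in terms of $k$. Doubly exponential lower bounds are known for other problems in NP [7, 10], under the Exponential Time Hypothesis [13]. Sheshadri and Smirnov [18] report that this hypothesis has been refuted, and work with $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$ instead. We follow them; none of our results depends on the status of the stronger hypothesis.

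Section 2 gives background and an upper bound, and Section 3 deals with atomic negation. Sections 4 and 5 treat exact and approximate inference without negation. Section 6 turns to relational networks.

## 2 Conjunctive Credal Networks

We work in the framework of [5]. Variables are Boolean. Each root $X$ has an assessment $\mathbb P(X=1)\in[\alpha,\beta]$ with rational endpoints, and every other node is equivalent to a conjunction of its parents. In the language $\mathsf{Prop}(\wedge,(\neg))$ roots may appear negated; in $\mathsf{Prop}(\wedge)$ they may not.

Choosing an endpoint for each root gives an *extreme network*, a Bayesian network with independent roots. The strong extension is the convex hull of the extreme networks. The upper probability $\overline{\mathbb P}(Q|\mathbf E)$ is taken over distributions with $\mathbb P(\mathbf E)>0$, and it is attained at an extreme network.

An *inference* takes a network, an assignment $Q$, a conjunction $\mathbf E$ of assignments and a rational $\gamma\in[0,1]$. It asks whether $\overline{\mathbb P}(Q|\mathbf E)>\gamma$, the answer being NO for impossible evidence. Equivalently, it asks whether
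$$D=\mathbb P(Q,\mathbf E)-\gamma\,\mathbb P(\mathbf E)$$
is positive in some extreme network. Throughout, $L$ is the input length and $k$ is the number of assignments in $Q$ and $\mathbf E$ that set a variable to false.

Our algorithms start with the following simplification. Each node is equivalent to a *term*, a conjunction of root literals, so positive evidence just forces some literals. If these are contradictory, or one has upper probability zero, the answer is NO. Otherwise their probability factors out of $D$, and we substitute their values and delete their roots. What remains is a query on a term $T_0$, with evidence that terms $T_1,\dots,T_j$ are false, where $j\le k$.

Let $\pi_I$ be the probability that $T_i$ holds for all $i\in I$. Then
$$\mathbb P(\mathbf E)=\sum_{I\subseteq\{1,\dots,j\}}(-1)^{|I|}\pi_I,\qquad 
\mathbb P(T_0,\mathbf E)=\sum_{I\subseteq\{1,\dots,j\}}(-1)^{|I|}\pi_{I\cup\{0\}}.\tag{1}$$
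Hence one extreme network can be evaluated in time $2^kL^{O(1)}$.

**Theorem 1** *Inference for $\mathsf{Prop}(\wedge)$ can be solved in time $2^{O(2^k)}L^{O(1)}$.*

*Proof.* The *type* of a root is the set $J\subseteq\{0,\dots,j\}$ of indices of the terms that contain it. Let $q_J$ be the probability that all roots of type $J$ are true. It lies between the product of their lower endpoints and the product of their upper endpoints, and both values are attained. Moreover,
$$\pi_I=\prod_{J:\,J\cap I\ne\emptyset}q_J.\tag{2}$$
So $D$ is affine in each $q_J$, and it suffices to try two values for each of at most $2^{k+1}$ types. □

## 3 The Effect of Atomic Negation

A root that appears with both signs cannot be merged with others in this way. The hardness proof below uses the strict convexity of $z+1/z$, a device that Mauá et al. [14] applied to credal trees.

**Theorem 2** *Inference for $\mathsf{Prop}(\wedge,(\neg))$ is polynomial when $k\le1$, and $\mathsf{NP}$-complete when $k=2$.*

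*Proof.* Suppose $k\le1$. If no evidence is negative, we maximize or minimize the product $\mathbb P(T_0)$ factor by factor. So let the query be positive, with evidence that $T_1$ is false. If $T_1$ is unsatisfiable we drop it, and if $T_0$ is unsatisfiable the answer is NO. If no root appears with both signs, we replace negated roots by their complements and use Theorem 1.

Otherwise the two terms are exclusive, and $D=\mathbb P(T_0)+\gamma\mathbb P(T_1)-\gamma$. A root that appears with one sign gets the endpoint that favors its literal. It remains to maximize
$$\Phi=a\prod_{i=1}^n p_i+b\prod_{i=1}^n(1-p_i),\qquad p_i\in\{\alpha_i,\beta_i\},$$
where $a,b\in[0,1]$. We first try all lower endpoints and all upper endpoints. If a summand vanishes at some maximizer, one of these two candidates is optimal.

In the other case no maximizer uses the values 0 and 1. Discard such endpoints, stopping if some $p_i$ has none left, and absorb into $a$ and $b$ every $p_i$ with a single value. Writing $S$ for the set of indices with $p_i=\beta_i$, we have
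$$\Phi(S)=a'\exp\Big(\sum_{i\in S}u_i\Big)+b'\exp\Big(-\sum_{i\in S}v_i\Big),$$
where $a',b'\ge0$, and both $u_i=\ln(\beta_i/\alpha_i)$ and $v_i=\ln((1-\alpha_i)/(1-\beta_i))$ are positive.

The values of $\Phi$ lie in $[0,2]$ and have a common denominator $K$ of polynomial length. Replace $u_i$ and $v_i$ by positive rationals within $1/(10nK)$ of them. Each value moves by less than $1/(2K)$, so a maximizer of the new function also maximizes $\Phi$.

The new function is convex in the point $\sum_{i\in S}(u_i,v_i)$, so it has a maximizer at a vertex of the convex hull of these points. Such a vertex is the sum of the vectors that lie in some half-plane through the origin. Its set $S$ is therefore a prefix or a suffix in the order of the slopes $v_i/u_i$. We evaluate $\Phi$ exactly on all prefixes and suffixes.

Now suppose $k=2$. Membership in NP follows from (1). For hardness we use Subset Product [11]: given positive integers $a_1,\dots,a_n,t$, is there $S$ with $\prod_{i\in S}a_i=t$? Put $\Pi=\prod_i a_i$ and $K=\prod_i(1+a_i)$, and take roots with
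$$\mathbb P(Z=1)=\frac12,\quad \mathbb P(X_0=1)=\frac{\Pi}{\Pi+t^2},\quad \mathbb P(X_i=1)\in\Big[\frac1{1+a_i},\frac{a_i}{1+a_i}\Big].$$
Define
$$Y_1\Leftrightarrow Z\wedge X_0\wedge\dots\wedge X_n,\qquad Y_2\Leftrightarrow Z\wedge\neg X_0\wedge\dots\wedge\neg X_n,$$
with query $Z=1$ and evidence $Y_1=Y_2=0$. If upper endpoints are chosen on $S$, and $z=\prod_{i\in S}a_i$, then
$$\mathbb P(Q|\mathbf E)=\frac{1-q}{2-q},\qquad q=\lambda\Big(z+\frac{t^2}z\Big),\qquad\lambda=\frac{\Pi}{K(\Pi+t^2)}.$$
The difference $z+t^2/z-2t=(z-t)^2/z$ is zero if $z=t$ and at least $1/\Pi$ otherwise. Let $q_0=\lambda(2t+1/\Pi)$. Then $q_0\le1$, because $K\ge\Pi+1$ and $\Pi+t^2\ge2t$. As $(1-q)/(2-q)$ decreases with $q$, the threshold $\gamma=(1-q_0)/(2-q_0)$ is exceeded exactly when $z=t$. □

## 4 Exact Inference without Negation

All our remaining lower bounds use one construction. Call a root *active* when it is false. The ingredients are a finite set $V$, subsets $A_1,\dots,A_n$ of $V$, rationals $b_1,\dots,b_n\in[0,1]$, and two lists $\mathcal F$ and $\mathcal G$ of pairs $(W,w)$, where $W\subseteq V$ and $w\ge0$ is a rational weight. For $U\subseteq V$ define
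$$f(U)=\sum_{(W,w)\in\mathcal F,\ W\subseteq U}w,\qquad g(U)=\sum_{(W,w)\in\mathcal G,\ W\subseteq U}w.$$
Let $\omega$ be the total weight of both lists, and take a rational $\rho>0$ with $\rho\omega\le1$. Let $*$ be a new element. The *covering network* has:

- for each $i$, an imprecise root that is active with probability in $[0,b_i]$ and *covers* $A_i$;
- for each listed pair $(W,w)$, a sharp root that is active with probability $\rho w$ and covers $(V\setminus W)\cup\{*\}$;
- for each $v\in V\cup\{*\}$, a node $Y_v$, the conjunction of the roots that cover $v$;
- a node $Y_Q$, the conjunction of the roots that come from $\mathcal G$.

To avoid empty conjunctions, add $(\emptyset,0)$ to $\mathcal G$ if needed. The query is $Y_Q=1$, and the evidence sets $Y_v=0$ for all $v\in V\cup\{*\}$. Thus $k=|V|+1$, and the evidence says that the active roots cover everything.

Let $\mathbb P_S$ be the extreme network in which imprecise root $i$ is active with probability $b_i$ for $i\in S$, and with probability zero otherwise. Write $\mathbb E_S$ for its expectation, and let $U$ be the union of the sets $A_i$ of the active imprecise roots. Put
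$$x_S=\mathbb P_S(Q,\mathbf E)/\rho,\qquad y_S=\mathbb P_S(\neg Q,\mathbf E)/\rho,$$
so that $\mathbb P_S(Q|\mathbf E)=x_S/(x_S+y_S)$.

**Lemma 1** *For every $S$, both $|x_S-\mathbb E_Sf(U)|$ and $|y_S-\mathbb E_Sg(U)|$ are at most $\rho\omega^2$.*

*Proof.* Let $Z$ count the active sharp roots, and let $Z_f$ count those that come from a pair $(W,w)\in\mathcal F$ with $W\subseteq U$. By independence, $\mathbb E_SZ_f=\rho\,\mathbb E_Sf(U)$. Only sharp roots cover $*$, so the indicator of $Q\wedge\mathbf E$ equals $Z_f$ when $Z\le1$. When $Z\ge2$, the two differ by at most $Z\le Z(Z-1)$. Finally, $\mathbb E_S[Z(Z-1)]\le(\rho\omega)^2$. The argument for $g$ is the same. □

Any function $c$ on the subsets of $V$ has a Möbius expansion $c(U)=\sum_{W\subseteq U}\mu(W)$, where $\mu(W)=\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}c(W')$. Splitting the coefficients by sign gives $c=f-g$. We combine this with a Sperner family, a way of naming many objects with few elements that Foucaud et al. [10] use for their lower bounds.

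**Theorem 3** *Subset Sum with $n$ numbers reduces in polynomial time to inference for $\mathsf{Prop}(\wedge)$ with $\gamma=1/2$ and $k\le\log n+\frac12\log\log n+O(1)$.*

*Proof.* Take positive integers $s_1,\dots,s_n$ with sum $\zeta$, and an integer target $t\in[0,\zeta]$. Write $s(S)=\sum_{i\in S}s_i$. Let $d\ge2$ be least with $\binom d{\lfloor d/2\rfloor}\ge n$, so that $2^d=O(n\sqrt{\log n})$. Take $|V|=d$, distinct sets $A_i$ of size $\lfloor d/2\rfloor$, and $b_i=\eta s_i$, where $0<\eta\zeta\le1$. Define
$$c(\emptyset)=0,\qquad c(A_i)=\eta(2t-s_i),\qquad c(U)=-2\ \text{ for all other }U.$$

We have $U=A_i$ exactly when $i$ is the only active imprecise root. For $i\in S$, this has probability between $\eta s_i(1-\eta\zeta)$ and $\eta s_i$. By the Bonferroni inequalities, the probability of two or more active imprecise roots is within $(\eta\zeta)^3/3$ of $\eta^2\sum s_is_{i'}$, summed over pairs $i<i'$ in $S$. Since $|2t-s_i|\le2\zeta$, we obtain
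$$\Big|\mathbb E_Sc(U)-\eta^2\big(2t\,s(S)-s(S)^2\big)\Big|\le3(\eta\zeta)^3.\tag{3}$$

Set $\eta=1/(24\zeta^3)$. Use the Möbius expansion to find lists with $f-g=c+\eta^2(1/2-t^2)$, and set $\rho=\min\{1/\omega,\ \eta^2/(16\omega^2)\}$. The network is built in polynomial time. By (3) and Lemma 1,
$$\Big|x_S-y_S-\eta^2\big(\tfrac12-(s(S)-t)^2\big)\Big|\le\eta^2/4.$$
So $D=\rho(x_S-y_S)/2$ is positive exactly when $s(S)=t$. □

Thus inference in time $2^{o(2^k/\sqrt k)}L^{O(1)}$ would solve Subset Sum in time $2^{o(n)}$ times a polynomial in the input length. The same networks give an unconditional bound for methods that list the extreme points of a marginal credal set.

**Theorem 4** *For every $k\ge3$ there is a network in $\mathsf{Prop}(\wedge)$ with $k+1$ non-root nodes, a positive query and $k$ negative assignments, for which the pairs $(\mathbb P(Q,\mathbf E),\mathbb P(\neg Q,\mathbf E))$ form a polygon with $2^n$ vertices, where $n=\binom{k-1}{\lfloor(k-1)/2\rfloor}=\Theta(2^k/\sqrt k)$.*

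*Proof.* Use $A_i$, $b_i$ and $c$ from the previous proof, with $d=k-1$, $s_i=2^{i-1}$ and $t=0$. The Möbius coefficients of $c$ satisfy $|\mu(W)|\le2^{d+1}$. Put $\lambda=2^{-d-1}$, and give each $W\subseteq V$ weight 1 in $\mathcal F$ and weight $1+\lambda\mu(W)$ in $\mathcal G$. Then $f(U)=2^{|U|}$, $g=f+\lambda c$ and $\omega\le3\cdot2^d$.

Take $\rho=\eta^3$ and let $\eta\to0$ with $k$ fixed. Lemma 1 and (3) give
$$\Big(\frac{x_S-1}{(2^{\lfloor d/2\rfloor}-1)\eta},\ \frac{x_S-y_S}{\lambda\eta^2}\Big)\longrightarrow\big(s(S),s(S)^2\big).$$
The $2^n$ limits are distinct points on a parabola, so each is a vertex of their convex hull. This persists for small $\eta$, and the left side is an invertible affine image of the pair in the statement. □

## 5 The Complexity of Approximate Inference

Theorem 3 relies on nearly exact cancellation between $f$ and $g$, so it says nothing about approximation. We now make $f$ reward large sets of vertices in a graph, and make $g$ penalize edges. The difficulty is to express adjacency through covering while spending little more than one element of $V$ per bit of a vertex name.

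We do so by subdividing edges until adjacent vertices can be given almost complementary names. The paths are laid out by two-phase routing, as in [19], with a greedy choice in the manner of Clos [4].

**Lemma 2** *Fix constants $\Delta\ge2$ and $C$. Let $G$ have at most $2^{r^2}$ vertices and maximum degree at most $\Delta$. Obtain $H$ by replacing each edge with a path that has $2r$ inner vertices, and let $H'$ consist of $R\le Cr$ disjoint copies of $H$. In time polynomial in $2^r$ and the size of $G$, one can construct a set $V_0$ with $r^2\le|V_0|\le r^2+O(r)$, and subsets $A^0_v$ and $W_e$ for the vertices and edges of $H'$, such that:*

1. *if $e=\{u,v\}$, then $\emptyset\neq W_e\subseteq A^0_u\cup A^0_v$;*
2. *if $W_e\subseteq A^0_{u'}\cup A^0_{v'}$ for some $e$, then $u'$ and $v'$ are adjacent, and in particular distinct.*

*Proof.* Take a set $B$ made of $r$ blocks $B_1,\dots,B_r$ of $r$ elements each. View a subset of $B$ as a string of $r$ symbols from an alphabet of size $q=2^r$. We first give each vertex $v$ a *location* $\varphi(v)\subseteq B$.

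*Routing.* Give the vertices of $G$ distinct locations. Orient each edge of $G$ as $(u,v)$, and put $s=\varphi(u)$ and $t=B\setminus\varphi(v)$. For each edge we will choose a string $w$, and set
$$s^j=(w_1,\dots,w_j,s_{j+1},\dots,s_r),\qquad t^j=(w_1,\dots,w_j,t_{j+1},\dots,t_r).$$
We require that each string serve as $s^j$ for at most $2^j\Delta$ edges, and likewise as $t^j$. This holds for $j=0$.

Given the bound for $j-1$, choose $w_j$ for one edge at a time. Another edge can occupy one of the $q$ candidates for $s^j$ only if its string $s^{j-1}$ agrees with ours outside position $j$. There are fewer than $q2^{j-1}\Delta$ such edges, so fewer than $q/2$ candidates have reached the limit $2^j\Delta$. The same holds for $t^j$. Hence some symbol $w_j$ respects both limits.

Number the vertices on the path from $u$ to $v$ by $0,\dots,2r+1$. Give them the strings $s^0,\dots,s^r,t^r,\dots,t^0$, complemented at odd positions. This agrees with $\varphi(u)$ and $\varphi(v)$. Use these locations in every copy of $H$.

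Each edge $e$ of $H'$ now has a block $B_{i(e)}$ outside which the locations of its ends are complementary. Each location is used by at most $R(1+2r2^r\Delta)=2^{O(r)}$ vertices. Give the vertices at each location distinct indices $\kappa(v)$ of $O(r)$ bits.

*Labels.* The label $\ell(v)$ records $|\varphi(v)|$, $\kappa(v)$ and, for each edge $e=\{v,z\}$, the entry
$$\big(i(e),\ \varphi(v)\cap B_{i(e)},\ \varphi(z)\cap B_{i(e)},\ \kappa(z)\big).$$
Encode labels as bit strings of a common length $p=O(r)$. Take a proper coloring $\chi$ of $H'$ with $\Delta+1$ colors. Define
$$V_0=B\ \sqcup\ \big(\{1,\dots,\Delta+1\}\times\{1,\dots,p\}\times\{0,1\}\big),$$
$$C_v=\{(\chi(v),j,\ell(v)_j):1\le j\le p\},\qquad A^0_v=\varphi(v)\cup C_v,$$
$$W_e=(B\setminus B_{i(e)})\cup C_u\cup C_v\quad\text{for }e=\{u,v\}.$$
Property 1 is immediate.

For property 2, let $e=\{u,v\}$ and $i=i(e)$. The colors of $u$ and $v$ differ, so after exchanging $u'$ and $v'$ if necessary we have $C_u\subseteq C_{u'}$ and $C_v\subseteq C_{v'}$. Hence $\ell(u')=\ell(u)$ and $\ell(v')=\ell(v)$.

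The labels determine the sizes of the locations and their parts inside $B_i$. So the sizes of $\varphi(u')\setminus B_i$ and $\varphi(v')\setminus B_i$ add up to $|B\setminus B_i|$. These two sets cover $B\setminus B_i$, so they are complementary there.

The entry for $e$ in $\ell(u)=\ell(u')$ shows that $u'$ has a neighbor $z$ whose location is complementary to $\varphi(u')$ outside $B_i$, and which satisfies
$$\varphi(z)\cap B_i=\varphi(v)\cap B_i=\varphi(v')\cap B_i,\qquad\kappa(z)=\kappa(v)=\kappa(v').$$
Thus $z$ and $v'$ have the same location and the same index, so $z=v'$. □

Write $\mathrm{ind}(G)$ for the size of a largest independent set of $G$. We need two known facts.

First, inserting two vertices into an edge increases $\mathrm{ind}$ by exactly one [17].

Second, the nearly linear PCP theorem [2, 9], followed by the linear-size reductions of [16], gives constants $\Delta\ge2$ and $c_0\in(0,1)$ with the following property. A 3CNF formula with $m$ clauses can be mapped in polynomial time to a graph $G$ with $3a\le m(\log m)^{O(1)}$ vertices and maximum degree at most $\Delta$, such that $\mathrm{ind}(G)=a$ if the formula is satisfiable and $\mathrm{ind}(G)\le(1-c_0)a$ otherwise.

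Subdivision shrinks this gap to order $1/r$. We restore it by multiplying over $O(r)$ copies, which costs only one more negative assignment per copy.

**Theorem 5** *Fix a rational $\varepsilon\in(0,1/2)$. A 3CNF formula with $m$ clauses can be mapped in polynomial time to a network in $\mathsf{Prop}(\wedge)$, with a positive query and*
$$k\le\log m+O(\sqrt{\log m})$$
*negative assignments, such that $\overline{\mathbb P}(Q|\mathbf E)\ge1-\varepsilon$ if the formula is satisfiable and $\overline{\mathbb P}(Q|\mathbf E)\le\varepsilon$ otherwise. All endpoints have denominators at most $2^{k^3}$.*

*Proof.* By repeating clauses we may assume that $m$ exceeds any given constant. Take $G$ as above, and let $r$ be least with $2^{r^2}\ge\max\{3a,m\}$. Then $r^2\le\log m+O(\sqrt{\log m})$.

Let $a'$ be $a$ plus $r$ times the number of edges of $G$, so that $2\le a'\le2\Delta ra$. The subdivided graph $H$ has $\mathrm{ind}(H)=a'$ in the satisfiable case, and otherwise
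$$\mathrm{ind}(H)\le a'-c_0a\le a'\Big(1-\frac{c_0}{2\Delta r}\Big).$$
Fix an integer $C\ge(2\Delta/c_0)\ln(64/\varepsilon^2)$, and put $R=Cr$ and $\Lambda=(a')^R$. Then $\Lambda\ge64/\varepsilon^2$, and in the unsatisfiable case
$$\mathrm{ind}(H)^R\le\varepsilon^2\Lambda/64.\tag{4}$$

*The network.* Apply Lemma 2, and let $h$ be the number of vertices of $H'$. Form $V$ by adding to $V_0$ a set $V_1$ of $R$ *marks*, one for each copy of $H$. Let $A_v$ be $A_v^0$ together with the mark of the copy that contains $v$. Choose powers of two as follows:

- $\theta$ lies in $(\varepsilon\Lambda/16,\ \varepsilon\Lambda/8]$, so that $\theta>8$;
- $M$ is the least with $M\ge2h^R/\varepsilon$;
- $\eta$ is the greatest with $\eta\le1/(Mh^5)$.

Take one imprecise root for each vertex $v$, with $b_v=\eta$. The list $\mathcal F$ has the single pair $(V_1,\eta^{-R})$. The list $\mathcal G$ has $(\emptyset,\theta)$, and $(W_e,M\eta^{-2})$ for each edge $e$. Let $\rho$ be the greatest power of two with $\rho\omega^2\le1$. By Lemma 1, $x_S$ and $y_S$ are within 1 of $\mathbb E_Sf(U)$ and $\mathbb E_Sg(U)$.

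We have $r^2\le k\le r^2+O(r)$. Also $\log h=O(r^2)$, $\log(1/\eta)=O(r^3)$ and $\log(1/\rho)=O(r^4)$. So the construction is polynomial. Every nonzero endpoint of an activation probability has the form $2^{-j}$ with $j=O(k^2)$, which gives the bound on denominators.

*Estimates.* Suppose $S$ has $n_i$ vertices in copy $i$. The marks are covered independently, so
$$\mathbb E_Sf(U)=\prod_{i=1}^R\frac{1-(1-\eta)^{n_i}}{\eta}.$$
The $i$th factor lies between $n_i(1-h\eta)$ and $n_i$, and $Rh\eta\le1/2$. Hence
$$\tfrac12\prod_in_i\le\mathbb E_Sf(U)\le\prod_in_i.\tag{5}$$

If $S$ contains both ends of an edge $e$, then $W_e\subseteq U$ with probability at least $\eta^2$, so
$$\mathbb E_Sg(U)\ge\theta+M.\tag{6}$$
If $S$ is independent, then by Lemma 2 covering any $W_e$ takes at least three active imprecise roots. This has probability at most $(h\eta)^3$, and there are at most $h^2$ edges. So
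$$\theta\le\mathbb E_Sg(U)\le\theta+Mh^5\eta\le\theta+1.\tag{7}$$

*The gap.* If the formula is satisfiable, take an independent $S$ with every $n_i=a'$. By (5) and (7),
$$x_S\ge\Lambda/2-1\ge\Lambda/4,\qquad y_S\le\theta+2\le\varepsilon\Lambda/4.$$
Therefore $\mathbb P_S(Q|\mathbf E)\ge1/(1+\varepsilon)\ge1-\varepsilon$.

Suppose the formula is unsatisfiable. If $S$ is independent, then (4), (5) and (7) give
$$x_S\le\varepsilon^2\Lambda/64+1\le\varepsilon^2\Lambda/32,\qquad y_S\ge\theta-1\ge\varepsilon\Lambda/32.$$
If $S$ is not independent, then (5) and (6) give $x_S\le2h^R\le\varepsilon M$ and $y_S\ge M$. In both cases $\mathbb P_S(Q|\mathbf E)\le x_S/y_S\le\varepsilon$. □

To show that this reduction is tight, let $\sigma\in[0,1]$ be the infimum of the $\delta>0$ for which 3SAT with $m$ clauses can be solved in deterministic time $2^{O(m^\delta)}$. Then $\sigma>0$ exactly when NP is not contained in $\mathsf{SUBEXP}=\bigcap_{\delta>0}\mathsf{DTIME}(2^{n^\delta})$.

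Let $\mathsf{GAP}_\varepsilon$ be the problem of distinguishing $\overline{\mathbb P}(Q|\mathbf E)\ge1-\varepsilon$ from $\overline{\mathbb P}(Q|\mathbf E)\le\varepsilon$, for networks in $\mathsf{Prop}(\wedge)$ whose endpoints have denominators at most $2^{k^3}$.

**Theorem 6** *For every rational $\varepsilon\in(0,1/2)$, the infimum of the $\delta>0$ for which $\mathsf{GAP}_\varepsilon$ can be solved in deterministic time $2^{O(2^{\delta k})}L^{O(1)}$ equals $\sigma$.*

*Proof.* By Theorem 5, such an algorithm solves 3SAT in time $2^{m^{\delta+o(1)}}$, so $\delta\ge\sigma$. For the converse it suffices to reduce $\mathsf{GAP}_\varepsilon$, in time $2^{O(k)}L^{O(1)}$, to a 3CNF formula with $2^kk^{O(1)}$ clauses. We may assume $k\ge2$.

Remove positive evidence as in Section 2, and take $\gamma=1/2$. Suppose an extreme network has $\mathbb P(\mathbf E)>0$. Then each observed term has a root that is false with probability at least $2^{-k^3}$, so $\mathbb P(\mathbf E)\ge2^{-k^4}$. Hence the maximum of $D$ is at least $\Gamma=(1/2-\varepsilon)2^{-k^4}$ on YES instances, and at most zero on NO instances.

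Build a circuit with one input bit for each type $J$, selecting one of the two values of $q_J$ in the proof of Theorem 1. For each $i$, the fast zeta transform [3] computes all products
$$Z_i(K)=\prod_{J:\ i\in J\subseteq K}q_J,\qquad K\subseteq\{0,\dots,j\},$$
with $O(k2^k)$ multiplications in depth $O(k)$. Grouping the factors of (2) by the least element of $J\cap I$ gives
$$\pi_I=\prod_{i\in I}Z_i\big(\{0,\dots,j\}\setminus\{i'\in I:i'<i\}\big).$$
So all the $\pi_I$ take $O(k^22^k)$ multiplications in depth $O(k)$, and (1) then yields $D$.

Truncate the selected values and all products to $p$ bits. They lie in $[0,1]$, so the error of a product is at most the sum of the errors of its factors plus $2^{-p}$. The error in $D$ is therefore at most $2^{O(k)-p}$, which is less than $\Gamma/2$ for some $p=k^4+O(k)$. The circuit accepts when the computed value exceeds $\Gamma/2$.

This circuit has $2^kk^{O(1)}$ Boolean gates, and it is satisfiable exactly on YES instances. Introducing one variable per gate turns it into the required formula. □

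Suppose $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$. Then no algorithm running in time $2^{2^{o(k)}}L^{O(1)}$ approximates upper probabilities within any fixed additive error below $1/2$.

Moreover, $\mathsf{GAP}_\varepsilon$ restricted to $k\le C\log\log L$ is polynomial if $C<1/\sigma$, and is not polynomial if $C>1/\sigma$. The first claim follows by taking $\sigma<\delta<1/C$. For the second, pad any input with isolated roots to length at least $2^{2^{k/C}}$; a polynomial algorithm would then achieve $\delta=1/C<\sigma$.

## 6 Relational Credal Networks

A relational network is grounded over a domain of size $N$, given in unary. Under *coupled* parameters, all groundings of a relation share one value from its interval. Under *decoupled* parameters, each grounding has its own value.

The data complexities given in [5] for the two semantics are PP and $\mathsf{NP}^{\mathsf{PP}}$. Either both classes equal P or neither does. Our construction gives inputs on which, unless $\mathsf P=\mathsf{NP}$, only one semantics is tractable. Consider the fixed network
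$$\mathbb P(\mathsf{choice}(\mathsf y)=1)\in[0,1],\qquad\mathbb P(\mathsf{coin}(\mathsf y,\mathsf z)=1)=\mathbb P(\mathsf{link}(\mathsf x,\mathsf y)=1)=1/2,$$
$$\mathsf{cause}(\mathsf y)\Leftrightarrow\mathsf{choice}(\mathsf y)\wedge\forall\mathsf z:\mathsf{coin}(\mathsf y,\mathsf z),$$
$$\mathsf{finding}(\mathsf x)\Leftrightarrow\exists\mathsf y:\mathsf{link}(\mathsf x,\mathsf y)\wedge\mathsf{cause}(\mathsf y).$$
We allow evidence that assigns all link atoms, any choice and coin atoms, no cause atoms, and $k$ finding atoms. The query assigns a finding atom.

**Theorem 7** *On these inputs, coupled inference can be solved in time $2^kL^{O(1)}$. Under decoupled parameters, for each fixed $\varepsilon\in(0,1/2)$, it is $\mathsf{NP}$-hard to distinguish $\overline{\mathbb P}(Q|\mathbf E)\ge1-\varepsilon$ from $\overline{\mathbb P}(Q|\mathbf E)\le\varepsilon$, even when $k\le2\log N$.*

*Proof.* Let $p$ be the coupled probability of choice. The evidence on roots has probability of the form $2^{-a}p^b(1-p)^{b'}$. Given this evidence the causes are independent, each with probability $0$, $2^{-j}$ or $p2^{-j}$ for some $j\le N$.

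All findings in a set are false exactly when all causes linked to them are false. So inclusion–exclusion computes $D$, as a polynomial in $p$ of degree at most $N$, in time $2^kL^{O(1)}$. Its coefficients have polynomial length. Whether such a polynomial is positive somewhere on $[0,1]$ can be decided in polynomial time [1].

For decoupled parameters, take the network of Theorem 5. Choose a polynomially bounded $N\ge\max\{m,k^3\}$ large enough to index its nodes. Set $\mathsf{link}(x,y)$ to true exactly when root $y$ is a parent of node $x$.

Suppose root $y$ has largest activation probability $2^{-j}$. Leave $j$ atoms $\mathsf{coin}(y,\cdot)$ unobserved and set the others to true. If the root is sharp, also set $\mathsf{choice}(y)$ to true.

Given this evidence, $\mathsf{cause}(y)$ behaves as the event that root $y$ is active, and $\mathsf{finding}(x)$ is the negation of node $x$. Translating the query and the $k$ negative assignments therefore preserves the upper probability. For large $m$ we have $k\le2\log N$. □

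## 7 Conclusion

Under positive evidence, conjunctive credal networks are as tractable as their Bayesian counterparts, but very little negative evidence ends the agreement. With atomic negation, two negative assignments give NP-completeness. Without it, the factor $2^k$ of Quickscore must become doubly exponential unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, even for coarse approximation.

Three questions remain. For exact inference with arbitrary rationals, we only know that the optimal rate in the second exponent lies between $\sigma$ and 1. For polygons as in Theorem 4, the merging argument of Theorem 1 allows up to $2^{2^{k+1}}$ vertices, which leaves a factor of order $\sqrt k$ in the exponent. Finally, Theorem 5 uses probabilities very close to one, and we do not know the cost of approximation when all endpoints stay in a fixed closed subinterval of $(0,1)$.
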